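\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{parity}{Parity Lemma}
\renewcommand{\tilde}{\widetilde}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\lambda}
\newcommand{\Kb}{K^{\mathrm{bin}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Limits of Youla-like Parametrizations subject to Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a strictly proper, finite-dimensional linear time-invariant plant can be stabilized by a controller with a prescribed sparsity pattern. When the pattern is quadratically invariant (QI), Sab\u{a}u and Martins describe all such controllers by a Youla-like parametrization. We determine how far their hypothesis can be weakened when other changes of variables are allowed. The answer is QI under the \emph{loop part} of the plant, which keeps only the entries that lie on a feedback loop. This condition is necessary and sufficient for a parametrization in which the closed loop is polynomial in one free stable parameter per allowed controller entry. It is also necessary and sufficient for a real-analytic parametrization over a convex set in which closed-loop interpolation constraints are convex. If the condition fails and the plant has $r+1$ distinct real unstable blocking zeros, counting infinity, then at least $2^r$ real-analytic convex families, of any dimension, are needed even to cover a dense set of admissible stabilizing controllers. An example attains this bound. Its set of stabilizing controllers is contractible and has a smooth convex parametrization, so the obstruction is not topological and analyticity is needed for the bound.
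\end{abstract}

\section{Introduction}

This paper concerns the set of all linear time-invariant (LTI) controllers that stabilize a given LTI plant and whose entries vanish outside a given sparsity pattern. Controllers are real-rational and may have any order. We ask when this set can be generated from a convex set of parameters.

\subsection{Previous Results}

Without sparsity constraints, the Youla parametrization \cite{YJB,V} generates every stabilizing controller from one free stable parameter per controller entry. Rotkowitz and Lall \cite{RL} obtained a convex parametrization for quadratically invariant (QI) patterns, starting from a stable admissible stabilizing controller. Sab\u{a}u and Martins \cite{SM} removed the need for a starting controller. Under QI they decide stabilizability, construct a controller, and parametrize all controllers. For plants with an input/output decoupled coprime factorization, their parameter simply inherits the sparsity pattern. A result of the latter kind for structured realizations appears in \cite{LKR}.

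The first two of these three tasks can be carried out for every pattern by means of fixed modes \cite{WD,AR}. For the third, the known converse concerns one change of variables. Lessard and Lall \cite{LL} proved that the image of the constraint under $K\mapsto K(I+GK)^{-1}$ is convex only under QI. The system-level and input-output parametrizations are affinely equivalent to Youla's \cite{Zheng}. These results leave open whether some other nonlinear formula could succeed. Descriptions of all decentralized stabilizing controllers are known, but their parameters obey nonlinear side conditions \cite{DG,Man}.

In finite-dimensional design spaces there are topological obstructions. Stabilizing static decentralized gains can form a disconnected set \cite{FL}. Lee \cite{Lee} shows that a nonempty open semialgebraic solution set can be reached from a strict linear matrix inequality by semialgebraic operations exactly when it is contractible. We will see that for controllers of unrestricted order, an analytic parametrization can be impossible even though the set is contractible.

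\subsection{Contributions of This Paper}

\begin{problem}\label{prob}
Let a plant be stabilizable subject to an arbitrary sparsity constraint. When do the admissible stabilizing controllers have a polynomial or real-analytic convex parametrization? If they have none, how many convex families are needed to cover them?
\end{problem}

Let $G^\circ$ be obtained from the plant $G$ by deleting every entry that lies on no feedback loop. If the pattern is QI under $G^\circ$, then the input/output decoupled parametrization of \cite{SM}, applied to $G^\circ$, generates all admissible stabilizing controllers of $G$. This direction is short and uses the decomposition into strongly connected subsystems of Corfmat and Morse \cite{CM}.

Our main contribution is the converse. If the pattern is not QI under $G^\circ$, then:
\begin{itemize}
\item For every stabilizable plant, there is no polynomial parametrization with one free stable parameter per allowed entry. There is also no analytic parametrization in which closed-loop interpolation constraints are convex.
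\item If the plant also has $r+1$ distinct real unstable blocking zeros, counting infinity, then at least $2^r$ analytic convex families are needed. This bound makes no assumption on the number of parameters or on interpolation constraints.
\end{itemize}

The proof counts modulo two the real unstable poles of a single controller entry. Counting poles between blocking zeros goes back to the parity interlacing property \cite{YBL}, where the plant determines the parity for the controller as a whole. The parity used here can be chosen freely and may change along a continuous path, but it agrees at any two suitably nondegenerate controllers on an analytic path. That analytic arcs can separate the parts of a connected set is familiar in real algebraic geometry \cite{Kur}.

\subsection{Paper Organization}

Section~\ref{s2} collects facts on coprime factorizations. Section~\ref{s3} defines the loop part and the classes of parametrizations. Section~\ref{s4} states and proves the main results. Section~\ref{s5} shows by an example that the bounds are attained, and Section~\ref{s6} concludes. The Appendix contains a lemma on analytic functions and two quoted theorems.

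\section{Preliminaries}\label{s2}

We write transfer functions in the variable $\la=1/z$ in discrete time and $\la=(1-s)/(1+s)$ in continuous time. State-space realizations always refer to the original variable. Our notation is as follows.

\begin{center}
\begin{tabular}{ll}
$\D$ & Closed unit disc, which is the unstable region.\\
$\la_\infty$ & Image of infinity: $0$ in discrete time, $-1$ in continuous time.\\
$\A$ & Ring of functions in $\R(\la)$ with no pole in $\D$ (stable functions).\\
$G$ & Plant in $\R(\la)^{m\times p}$, strictly proper: $G(\la_\infty)=0$.\\
$K$ & Controller in $\R(\la)^{p\times m}$, proper: no pole at $\la_\infty$.\\
$\|\cdot\|$ & $\mathcal H_\infty$ norm.\\
$\one_i$ & The $i$th standard basis vector.
\end{tabular}
\end{center}

The ring $\A$ is a principal ideal domain that contains $\R[\la]$. A \emph{real unstable blocking zero} is a point $\mu\in[-1,1]$ with $G(\mu)=0$. The point $\la_\infty$ is always one. A controller \emph{stabilizes} $G$ if the following closed-loop matrix is stable:
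\[
H(G,K)=\Gamma+\mat{I\\K}(I+GK)^{-1}\mat{I&-G},\qquad \Gamma=\mat{0&0\\0&I}.
\]
The distance between stabilizing controllers $K$ and $K'$ is $\|H(G,K)-H(G,K')\|$.

\subsection{Coprime Factorizations and Stability}

We use the standard theory in \cite[Chs.~4 and 5]{V}. Fix a doubly coprime factorization (DCF) $G=NM^{-1}=\tilde M^{-1}\tilde N$ over $\A$, with
\[
\mat{Y&X\\-\tilde N&\tilde M}\mat{M&-\tilde X\\N&\tilde Y}=I.
\]
For a rational matrix $F$ and $\mu\in\D$, let $\delta_\mu(F)$ be the largest pole order at $\mu$ among the minors of $F$, including the empty minor $1$. This is also the order of vanishing at $\mu$ of the determinant of a coprime denominator of $F$.

A controller with right coprime factorization $K=V_2V_1^{-1}$ is stabilizing exactly when $\det(\tilde MV_1+\tilde NV_2)$ is a unit of $\A$. This determinant equals $\det\tilde M\,\det(I+GK)\det V_1$. Hence
\begin{equation}\label{crit}
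-\operatorname{ord}_\mu\det(I+GK)\le\delta_\mu(G)+\delta_\mu(K),\qquad\mu\in\D,
\end{equation}
and $K$ stabilizes $G$ if and only if equality holds at every $\mu\in\D$.

For a stabilizing $K$, put $V_K=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right](I+GK)^{-1}\tilde M^{-1}$. Then
\begin{equation}\label{VH}
V_K=(H(G,K)-\Gamma)\mat{\tilde Y\\-\tilde X},\quad
H(G,K)=\Gamma+V_K\mat{\tilde M&-\tilde N},\quad
\mat{\tilde M&\tilde N}V_K=I.
\end{equation}
The two blocks of $V_K$ are therefore right coprime factors of $K$. Let $d_K$ be the determinant of the upper block.

\begin{rem}\label{facts}
The following hold for every stabilizing $K$ and every $\mu\in\D$.
\begin{enumerate}
\item The product of $d_K$ with any minor of $K$ is, up to sign, a maximal minor of $V_K$. It is thus a fixed polynomial over $\A$ in the entries of $H(G,K)$.
\item $K$ has a pole at $\mu$ exactly when $d_K(\mu)=0$, a condition that depends only on $H(G,K)(\mu)$. If there is no pole, then $K(\mu)$ determines $V_K(\mu)$, by the last identity in (\ref{VH}), and hence determines $H(G,K)(\mu)$.
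\item If $G(\mu)=0$, then $\tilde N(\mu)=0$, and (\ref{VH}) shows that $K$ has no pole at $\mu$.
\item If $L$ is stable and $\|L\|\,\|(I+GK)^{-1}G\|<1$, then $K+L$ is stabilizing, by the small gain theorem.
\end{enumerate}
\end{rem}

\section{Feedback Loops and Sparsity Constraints}\label{s3}

\subsection{Quadratic Invariance}

Let $\Kb$ be a binary $p\times m$ matrix. An entry $e=(i,j)$ is \emph{allowed} if $\Kb_{ij}=1$, and we write $K_e$ for $K_{ij}$. We use three further symbols.

\begin{center}
\begin{tabular}{ll}
$\nu$ & Number of allowed entries.\\
$\cS$ & Rational $p\times m$ matrices that vanish outside the allowed entries.\\
$\cC$ & Controllers in $\cS$ that stabilize $G$.
\end{tabular}
\end{center}

The constraint $\cS$ is QI under $G$ if $KGK\in\cS$ for all $K\in\cS$. Equivalently, $\Kb G^{\mathrm{bin}}\Kb\le\Kb$ in Boolean arithmetic, where $G^{\mathrm{bin}}$ is the pattern of $G$ \cite{RL}.

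\begin{theorem}[{\cite[Section IV]{SM}}]\label{SMthm}
If $\cS$ is QI under $G$, then $\cC$ consists of the controllers $(\tilde X+MQ)(\tilde Y-NQ)^{-1}$ with $Q\in\A^{p\times m}$ and $(\tilde X+MQ)\tilde M\in\cS$.
\end{theorem}

\subsection{The Loop Part of the Plant}

\begin{defn}
The \emph{loop graph} has vertices $u_1,\dots,u_p,y_1,\dots,y_m$. It has a plant arc $u_i\to y_j$ when $G_{ji}\ne0$, and a controller arc $y_j\to u_i$ when $(i,j)$ is allowed. The \emph{loop part} $G^\circ$ is obtained from $G$ by setting to zero each entry whose arc lies on no directed cycle.
\end{defn}

By a \emph{component} we mean a strongly connected component of this graph. An allowed entry lies in a component if both ends of its arc do. List the components in topological order. Then $G$ and all $K\in\cS$ are block lower triangular, possibly with empty blocks, and $G^\circ$ is the block diagonal of $G$. Consequently
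\begin{equation}\label{det}
\det(I+GK)=\det(I+G^\circ K),\qquad K\in\cS.
\end{equation}

QI under $G$ implies QI under $G^\circ$. The converse fails, for instance, for a diagonal controller and a full lower triangular $2\times2$ plant.

\begin{defn}
Two allowed entries $(i,j)$ and $(i',j')$ \emph{conflict} if at least one of $(i,j')$ and $(i',j)$ is not allowed.
\end{defn}

Entries in a common row or column never conflict. If $e$ and $e'$ conflict, then for $K\in\cS$ the product $K_eK_{e'}$ is, up to sign, a $2\times2$ minor of $K$.

\begin{prop}\label{comb}
If $\cS$ is not QI under $G^\circ$, then there are allowed entries $e_1,e_2,f_1,f_2$, not necessarily all distinct, such that:
\begin{enumerate}
\item $e_1$ and $e_2$ conflict;
\item $f_1$ and $f_2$ lie in the same component;
\item $f_l$ does not conflict with $e_l$, for $l=1,2$.
\end{enumerate}
\end{prop}

\begin{proof}
If some component contains two conflicting entries, take them as $e_1=f_1$ and $e_2=f_2$.

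Otherwise, let $u_i$ and $y_j$ belong to one component. That component contains an arc into $u_i$ and an arc out of $y_j$. These are controller arcs and do not conflict, so $(i,j)$ is allowed. Now the failure of QI gives a path $y_a\to u_b\to y_c\to u_d$ whose middle arc lies in a component and for which $(d,a)$ is not allowed. Take $e_1=(b,a)$, $e_2=(d,c)$ and $f_1=f_2=(b,c)$. The last entry is allowed, and it shares a row with $e_1$ and a column with $e_2$.
\end{proof}

\subsection{Convex Families of Controllers}

\begin{defn}\label{fam}
An \emph{analytic arc} is a path $(K_t)_{t\in[0,1]}$ in $\cC$ such that $t\mapsto H(G,K_t)$, as a map into $\mathcal H_\infty$, is continuous on $[0,1]$ and real-analytic on $(0,1)$. Let $\mathcal Q$ be a convex subset of any real vector space and let $\Phi:\mathcal Q\to\cC$.
\begin{itemize}
\item $\Phi$ is an \emph{analytic family} if $t\mapsto\Phi((1-t)q+tq')$ is an analytic arc for all $q,q'\in\mathcal Q$.
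\item $\Phi$ is a \emph{polynomial family with $\ell$ free parameters} if $\mathcal Q=\A^\ell$ and $H(G,\Phi(q))$ is a polynomial in $q_1,\dots,q_\ell$ with stable coefficients.
\item $\Phi$ \emph{respects interpolation} if $\{q:H(G,\Phi(q))(\mu)=W\}$ is convex for every $\mu\in[-1,1]$ and every real matrix $W$.
\end{itemize}
A family that maps onto $\cC$ is called a \emph{parametrization}. It need not be injective.
\end{defn}

Polynomial families are analytic. Analytic families may also involve inverses of units, or state-space formulas whose stable closed-loop realization depends analytically on the parameter. Prescribing the closed-loop DC gain is an interpolation constraint at $\mu=1$. Any family in which the closed loop is affine respects interpolation.

\begin{rem}
Suppose that $\Phi:\A^\ell\to\cC$ is given by $\Phi(q)=V_2(q)V_1(q)^{-1}$, where the factors are polynomial in $q$ over $\A$ and coprime for each $q$. Then $\Phi$ is a polynomial family. Indeed, $\det(\tilde MV_1+\tilde NV_2)$ is a unit for every $q$. At a nonreal $\mu\in\D$ the value $q(\mu)$ ranges over $\mathbb C^\ell$, and a complex polynomial without zeros is constant. So the determinant does not depend on $q$, and $V_{\Phi(q)}$ is polynomial in $q$.
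\end{rem}

\section{Main Results}\label{s4}

The following two theorems address the two questions in Problem~\ref{prob}.

\begin{theorem}\label{main}
Assume that $\cC$ is nonempty. The following are equivalent.
\begin{itemize}
\item[(a)] $\cS$ is QI under $G^\circ$.
\item[(b)] $\cC$ has a polynomial parametrization with at most $\nu$ free parameters.
\item[(c)] $\cC$ has an analytic parametrization that respects interpolation.
\end{itemize}
If $G$ has a real unstable blocking zero other than $\la_\infty$, they are also equivalent to:
\begin{itemize}
\item[(d)] Some analytic family has dense image in $\cC$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Assume that $\cC$ is nonempty, that $\cS$ is not QI under $G^\circ$, and that $G$ has $r+1$ distinct real unstable blocking zeros. Then there are $2^r$ controllers in $\cC$ and an $\varepsilon>0$ such that no analytic family comes within distance $\varepsilon$ of two of them. In particular, the union of the images of fewer than $2^r$ analytic families is not dense in $\cC$.
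\end{theorem}

The proofs, given in Section~\ref{proofs}, rest on the next three propositions.

\subsection{A Parametrization under Quadratic Invariance on the Loops}

Choose a DCF of each diagonal block of $G^\circ$. For a component with one vertex, the square factors are $1$ or empty and the others are empty. Together these give a block diagonal DCF of $G^\circ$, whose factors we mark with the superscript $\circ$. It is input/output decoupled in the sense of \cite[Section V]{SM}.

\begin{prop}\label{suff}
Let $\cS$ be QI under $G^\circ$. Then $\cC$ is nonempty if and only if $\delta_\mu(G)=\delta_\mu(G^\circ)$ for all $\mu\in\D$. In that case
\begin{equation}\label{par}
K_Q=(\tilde X^\circ+M^\circ Q)(\tilde Y^\circ-N^\circ Q)^{-1},\qquad Q\in\cS\cap\A^{p\times m},
\end{equation}
is a bijective polynomial parametrization of $\cC$ that respects interpolation.
\end{prop}

\begin{proof}
Suppose that $y\to u$ is a controller arc and that $u'$ is in the component of $u$. Applying QI repeatedly along a path from $u$ to $u'$ inside the component shows that $y\to u'$ is a controller arc. The same argument applies to outputs. Thus $\Kb$ is constant on each block. It equals $1$ on each nonempty diagonal block, since that component contains a controller arc. It follows that $\tilde X^\circ\in\cS$ and that multiplication by invertible block diagonal matrices preserves $\cS$. By Theorem~\ref{SMthm}, (\ref{par}) lists the controllers in $\cS$ that stabilize $G^\circ$.

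A nonzero minor of $G^\circ$ takes equally many rows and columns from each component, so it equals the corresponding minor of $G$. Hence $\delta_\mu(G^\circ)\le\delta_\mu(G)$. For $K\in\cS$, (\ref{crit}) and (\ref{det}) give
\[
-\operatorname{ord}_\mu\det(I+GK)\le\delta_\mu(G^\circ)+\delta_\mu(K)\le\delta_\mu(G)+\delta_\mu(K).
\]
So $K$ stabilizes $G$ if and only if it stabilizes $G^\circ$ and $\delta_\mu(G)=\delta_\mu(G^\circ)$ throughout $\D$.

Assume this equality, and put
\[
W_Q=\mat{\tilde Y^\circ-N^\circ Q\\ \tilde X^\circ+M^\circ Q},\qquad U_Q=\mat{\tilde M&\tilde N}W_Q.
\]
Since $[\tilde M^\circ\ \ \tilde N^\circ]W_Q=I$, (\ref{det}) gives $\det U_Q=\det\tilde M/\det\tilde M^\circ$. This is a unit that does not depend on $Q$. Therefore $V_{K_Q}=W_QU_Q^{-1}$ and $H(G,K_Q)$ are polynomial in $Q$ over $\A$. Conversely,
\[
Q=\mat{-X^\circ&Y^\circ}V_{K_Q}\Big(\mat{\tilde M^\circ&\tilde N^\circ}V_{K_Q}\Big)^{-1},
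\]
where the inverted matrix is the unimodular matrix $U_Q^{-1}$. So $Q(\mu)$ and $H(G,K_Q)(\mu)$ determine each other at every $\mu\in\D$. This proves injectivity and shows that the sets defined by interpolation constraints are affine or empty.
\end{proof}

\subsection{A Parity Invariant of Analytic Arcs}\label{inv}

In this subsection and the next, $\cS$ is not QI under $G^\circ$, and $e_1,e_2,f_1,f_2$ are as in Proposition~\ref{comb}. Fix any set
\[
\Lambda=\{\la_0<\dots<\la_r\}\subset[-1,1],
\]
and let $\cC_\Lambda$ be the set of controllers in $\cC$ with no pole in $\Lambda$. The points of $\Lambda$ need not be zeros of $G$.

To each $K\in\cC$ we attach the pairs
\begin{equation}\label{pairs}
(d_KK_{e_1},\ d_K)\qquad\text{and}\qquad(d_KK_{e_1}K_e,\ d_KK_e)\quad\text{for each $e$ that conflicts with $e_1$}.
\end{equation}
Every function here is $d_K$ times a minor of $K$, up to sign. By Remark~\ref{facts}, it is stable and is a fixed polynomial in the entries of $H(G,K)$. Each pair that is not identically zero has quotient $K_{e_1}$.

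\begin{defn}
A controller $K\in\cC_\Lambda$ is \emph{resolved} if at every point of $[\la_0,\la_r]$ some pair in (\ref{pairs}) differs from $(0,0)$. For $\sigma\in\{0,1\}^r$, let $\cU_\sigma$ be the set of resolved controllers such that, for each $k$, the number of poles of $K_{e_1}$ in $(\la_{k-1},\la_k)$, with multiplicity, is $\sigma_k$ modulo $2$.
\end{defn}

\begin{prop}\label{sep}
Each $\cU_\sigma$ is open in $\cC$. No analytic arc contained in $\cC_\Lambda$ meets two of these sets.
\end{prop}

\begin{proof}
The pairs (\ref{pairs}) depend continuously on $K$, uniformly on $[-1,1]$. By compactness, being resolved is an open condition. View $K_{e_1}$ as a continuous map from $[\la_0,\la_r]$ to the real projective line. It is represented at each point by any pair that is nonzero there, so it varies uniformly continuously with $K$ near a resolved controller. Lift this map to the unit circle in $\R^2$. The second coordinate of the lift changes sign exactly at the poles of odd order. Hence $\sigma_k=1$ exactly when this coordinate has opposite signs at $\la_{k-1}$ and $\la_k$. These signs are locally constant in $K$, so $\cU_\sigma$ is open.

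Let $(K_t)$ be an analytic arc in $\cC_\Lambda$ with $K_{t_0}\in\cU_\sigma$ and $K_{t_1}\in\cU_{\sigma'}$. By openness we may assume $0<t_0<t_1<1$. The functions in (\ref{pairs}), evaluated along the arc, are continuous on $[0,1]\times[-1,1]$. They are jointly real-analytic on $(0,1)\times(-1,1)$, because a power series in $t$ that converges in $\mathcal H_\infty$ is jointly holomorphic in $t$ and in $|\la|<1$.

Write $(a,d)$ for the first pair, and fix $k$. Since $d$ has no zero on $[0,1]\times\Lambda$, we can choose $[\mu_0,\mu_1]\subset(\la_{k-1},\la_k)$ so that, for every $t$, all zeros of $d(t,\cdot)$ in $[\la_{k-1},\la_k]$ lie in $(\mu_0,\mu_1)$. Every pair $(\xi,\eta)$ in (\ref{pairs}) satisfies $a\eta=d\xi$. At each point of the sides $t=t_0$ and $t=t_1$ of the rectangle $[t_0,t_1]\times[\mu_0,\mu_1]$, one of these pairs is nonzero. The Parity Lemma of the Appendix gives $\sigma_k=\sigma'_k$.
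\end{proof}

\subsection{Controllers with Prescribed Parities}

\begin{prop}\label{real}
Assume that $\cC$ is nonempty. Let $v_0,\dots,v_r$ be nonzero real polynomials in the allowed entries. There are real matrices $D_0,\dots,D_r\in\cS$ with $v_k(D_k)\ne0$, and controllers $K^\sigma\in\cU_\sigma$ for all $\sigma\in\{0,1\}^r$, such that
\[
K^\sigma(\la_k)=D_k\qquad\text{for all $\sigma$ and $k$.}
\]
\end{prop}

\begin{proof}
Fix a minimal realization of $G$. A \emph{bank} is a finite list of scalar state-space compensators, each attached to an allowed entry. Several may share an entry. Their sum is a controller in $\cS$. We call the bank \emph{stabilizing} if the state matrix of its interconnection with the plant is stable. Its controller then belongs to $\cC$, and this property survives small changes of the realizations.

We call a bank \emph{simple} if its compensators are minimal and their eigenvalues, taken all together, are distinct and avoid $\Lambda$. Any bank can be made simple by an arbitrarily small perturbation. In a simple bank each pole has order one, and its residue has just one nonzero entry.

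\medskip\noindent\textbf{Step 1: A stabilizing bank exists.}
Let $K\in\cC$ and $\mu\in\D$. By the Cauchy--Binet formula,
\[
\det(I+GK)=\sum_{|\mathcal I|=|\mathcal J|}\det G[\mathcal J,\mathcal I]\,\det K[\mathcal I,\mathcal J].
\]
Equality in (\ref{crit}) forces a term with $\det K[\mathcal I,\mathcal J]\ne0$ and $\operatorname{ord}_\mu\det G[\mathcal J,\mathcal I]=-\delta_\mu(G)$. Now replace $K$ by a variable constant matrix $D\in\cS$. Different pairs $(\mathcal I,\mathcal J)$ contribute different monomials in $D$. Therefore $\big(\det\tilde M\det(I+GD)\big)(\mu)$ is a nonzero polynomial in $D$, and $\mu$ is not a fixed mode (compare \cite{AR}). The Wang--Davison theorem, with one scalar channel per allowed entry, gives a stabilizing bank. Perturb it to be simple.

\medskip\noindent\textbf{Step 2: A base controller.}
Suppose that there is a path from $u_i$ to $y_j$. We claim that the $(j,i)$ entry of $(I+GK)^{-1}G$ is a nonzero rational function, over $\R(\la)$, of the allowed entries of $K$. Consider the expansion $G-GKG+\cdots$ and the monomial formed by the controller arcs of a shortest such path. Any walk that contributes this monomial has the same length, so it is also a shortest path. It must use those arcs in order of their distance from $u_i$. There is thus only one such walk, and the coefficient is nonzero.

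A nonzero polynomial over $\R(\la)$ vanishes on only a proper algebraic subset of the real values of its variables. We may therefore add small constant gains to the bank so that its controller $K_*$ has the following two properties. First, $D_k:=K_*(\la_k)$ satisfies $v_k(D_k)\ne0$ for all $k$. Second, writing $f_l=(i_l,j_l)$, the $2\times2$ matrix
\[
P_{ll'}=\big((I+GK_*)^{-1}G\big)_{j_l\,i_{l'}}
\]
satisfies $P_{12}P_{21}\ne0$. The second property uses the fact that $f_1$ and $f_2$ lie in one component. The matrix $P$ is stable and strictly proper. It is the plant seen by two further compensators attached to $f_1$ and $f_2$.

Let $n_k$ be the number of poles of $K_*$ in $(\la_{k-1},\la_k)$ whose entry does not conflict with $e_1$. None of these choices depends on $\sigma$.

\medskip\noindent\textbf{Step 3: Inserting poles.}
Fix $\sigma$ and put $w=\prod_{k=0}^r(\la-\la_k)$. For each $k$ with $n_k\not\equiv\sigma_k\pmod 2$, choose $\mu_k\in(\la_{k-1},\la_k)$ at which $P_{12}P_{21}$ is nonzero. Let $\eta_1$ be the product of the factors $\la-\mu_k$. For a real $c\ne0$, define
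\[
\alpha=\eta_1+cwP_{11},\qquad\beta=w\,(P_{22}\alpha-cwP_{12}P_{21}).
\]
A common zero of $\alpha$ and $\beta$ in $\D$ is a zero of $wP_{12}P_{21}$. There are finitely many such zeros, and $\eta_1$ vanishes at none of them. For small $c$, the functions $\alpha$ and $\beta$ are therefore coprime in $\A$. Choose $\eta_2,\xi\in\A$ with $\eta_2\alpha+\xi\beta=1$, and set
\[
\kappa_1=cw/\eta_1,\qquad\kappa_2=w\xi/\eta_2.
\]
On $\Lambda\cup\{\la_\infty\}$ we have $\eta_1\ne0$ and $\beta=0$, hence also $\eta_2\ne0$. So $\kappa_1$ and $\kappa_2$ are proper and vanish on $\Lambda$. Moreover,
\[
\eta_1\eta_2\det\big(I+P\operatorname{diag}(\kappa_1,\kappa_2)\big)=\eta_2\alpha+\xi\beta=1.
\]
Thus $\operatorname{diag}(\kappa_1,\kappa_2)$ stabilizes $P$. The realization of $P$ inherited from Step 2 has a stable state matrix. Attaching minimal realizations of $\kappa_1$ and $\kappa_2$ to $f_1$ and $f_2$ consequently gives a stabilizing bank. Its controller takes the values $D_k$ on $\Lambda$.

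Perturb the two new compensators slightly so that the enlarged bank is simple. Simple real poles remain real, so $\kappa_1$ still has one pole in each selected interval and no other pole in $[\la_0,\la_r]$.

\medskip\noindent\textbf{Step 4: Resolving the poles.}
In modal coordinates, a real pole attached to $f=(i,j)$ has input row $\one_j^T$ and output column $\rho\one_i$, with $\rho\ne0$. Let $e=(i',j')$ be an allowed entry that does not conflict with $f$. To \emph{tilt the pole toward $e$} is to replace these vectors by
\[
(\one_j+\tau\one_{j'})^T\qquad\text{and}\qquad\rho(\one_i+\tau\one_{i'}),
\]
for a small $\tau>0$. The new residue belongs to $\cS$ and is nonzero at $e$. The state matrix of the controller does not change, and the closed loop remains stable.

Treat the poles in $[\la_0,\la_r]$ as follows:
\begin{itemize}
\item tilt those of $\kappa_1$ toward $e_1$ and those of $\kappa_2$ toward $e_2$;
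\item tilt a pole of $K_*$ toward $e_1$ if its entry does not conflict with $e_1$, and otherwise leave it unchanged.
\end{itemize}

The perturbations in Steps 3 and 4 can be arbitrarily small. As they tend to zero, the values on $\Lambda$ tend to $D_k$ and the closed-loop norm stays bounded. By Remark~\ref{facts}, we can restore these values exactly by adding a small Lagrange interpolation polynomial with coefficients in $\cS$. This preserves stability and the unstable principal parts. Call the result $K^\sigma$.

At each pole $\mu\in[\la_0,\la_r]$ of $K^\sigma$, the function $d_{K^\sigma}$ has a simple zero. If the pole was tilted toward $e_1$, then $K^\sigma_{e_1}$ has a simple pole at $\mu$, and the first pair in (\ref{pairs}) is nonzero there. Otherwise $K^\sigma_e$ has a pole at $\mu$ for some $e$ that conflicts with $e_1$. The pair belonging to $e$ then has nonzero second member at $\mu$, so its quotient $K^\sigma_{e_1}$ has no pole there. Away from the poles, $d_{K^\sigma}\ne0$. Hence $K^\sigma$ is resolved. The number of poles of $K^\sigma_{e_1}$ in $(\la_{k-1},\la_k)$ is $n_k+1$ if the interval was selected and $n_k$ otherwise. Thus $K^\sigma\in\cU_\sigma$.
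\end{proof}

\subsection{Proofs of the Main Theorems}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Lambda$ consist of the given blocking zeros. Remark~\ref{facts} gives $\cC_\Lambda=\cC$. Take the controllers $K^\sigma$ of Proposition~\ref{real}, with all $v_k=1$. By Proposition~\ref{sep}, for some $\varepsilon>0$ the ball in $\cC$ of radius $\varepsilon$ about each $K^\sigma$ lies in $\cU_\sigma$. Any two members of an analytic family are joined by an analytic arc, so the family meets at most one of these balls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Sufficiency:} By Proposition~\ref{suff}, (a) implies (b), (c) and (d).

\textbf{Necessity:} Suppose that (a) fails. If $G$ has a second real unstable blocking zero, Theorem~\ref{lower} with $r=1$ excludes (d).

Suppose that $\Phi$ satisfies (c). Take any two-point set $\Lambda$ and the controllers $K^0,K^1$ of Proposition~\ref{real}. Their closed loops agree on $\Lambda$, by Remark~\ref{facts}. Since $\Phi$ respects interpolation, the closed loop keeps these values along the segment joining a preimage of $K^0$ to a preimage of $K^1$. The resulting analytic arc lies in $\cC_\Lambda$, contrary to Proposition~\ref{sep}.

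Suppose finally that $\Phi$ satisfies (b). Adding unused parameters, we may assume that there are exactly $\nu$. We first show that the parameters are rational functions of the controller.

Let $R(q)$ be the lower left block of $H(G,\Phi(q))$. Then $\Phi(q)=R(q)(I-GR(q))^{-1}$, and $\det(I-GR(q))\ne0$ for all $q\in\A^\nu$. So the allowed entries of $\Phi(q)$ are $\nu$ rational functions of $q$ over $\R(\la)$, defined on all of $\A^\nu$. Fix $K_*\in\cC$. The image of $\Phi$ contains $K_*+L$ for every small stable $L\in\cS$. Hence these $\nu$ functions are algebraically independent, and each $q_i$ is algebraic over the field that they generate. There is therefore an irreducible polynomial $F_i(x_1,\dots,x_\nu,T)$ over $\R(\la)$, of positive degree in $T$, with
\[
F_i(\Phi(q)-K_*,\,q_i)=0,\qquad q\in\A^\nu.
\]
Here a matrix in $\cS$ is identified with its allowed entries.

Apply the Hilbert irreducibility theorem of the Appendix to $x_1,\dots,x_\nu$ in turn. It gives an arbitrarily small $L\in\cS$, with entries of the form $a+b\la$, such that $F_i(L,T)$ is irreducible and has the same degree in $T$ as $F_i$. But $K_*+L=\Phi(q)$ for some $q\in\A^\nu$, so $F_i(L,T)$ has a root in $\R(\la)$. Thus $F_i$ is linear in $T$. Clearing denominators gives real polynomials $v\ne0$ and $h_1,\dots,h_\nu$ with
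\begin{equation}\label{birat}
v(\la,\Phi(q))\,q_i=h_i(\la,\Phi(q)),\qquad q\in\A^\nu,\quad i=1,\dots,\nu.
\end{equation}

Choose $\Lambda=\{\la_0,\la_1\}$ so that both polynomials $v_k=v(\la_k,\cdot)$ are nonzero, and apply Proposition~\ref{real} with them. Write $K^0=\Phi(q)$ and $K^1=\Phi(q')$. Evaluating (\ref{birat}) at $\la_k$ gives $q(\la_k)=q'(\la_k)$. The closed loop is polynomial in the parameters with stable coefficients, so its values on $\Lambda$ are constant along the segment from $q$ to $q'$. This again gives an analytic arc in $\cC_\Lambda$ that contradicts Proposition~\ref{sep}.
\end{proof}

The QI test uses only the two sparsity patterns. At that level, no condition on zeros, interpolation or the number of parameters is needed.

\begin{coro}
Fix $G^{\mathrm{bin}}$ and $\Kb$, and let $(G^{\mathrm{bin}})^\circ$ be the loop part of $G^{\mathrm{bin}}$. The set $\cC$ has an analytic parametrization for every strictly proper plant with pattern $G^{\mathrm{bin}}$ and $\cC\ne\emptyset$ if and only if
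\[
\Kb\,(G^{\mathrm{bin}})^\circ\,\Kb\le\Kb.
\]
\end{coro}

\begin{proof}
Sufficiency follows from Proposition~\ref{suff}. For necessity, apply Theorem~\ref{lower} to the stable plant $(\la-\la_\infty)(\la-\tfrac12)G^{\mathrm{bin}}$, which is stabilized by $K=0$.
\end{proof}

\subsection{Consequences for Norm-Optimal Design}

Outside QI, it is common to optimize over a convex set of Youla parameters that guarantees the required sparsity, as in \cite{SI}. Every such restriction is an analytic family. Under the hypotheses of Theorem~\ref{lower}, consider the $2^r$ problems
\[
\min_{K\in\cC}\|H(G,K)-H(G,K^\sigma)\|.
\]
Each has optimal value zero. Any fixed list of fewer than $2^r$ analytic families incurs a cost of at least $\varepsilon$ on one of them, where $\varepsilon$ depends only on $G$ and $\cS$.

When $\cS$ is QI under $G^\circ$ but not under $G$, the closed loop of (\ref{par}) is polynomial in $Q$. We make no claim that its norm is convex in $Q$.

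\section{An Example That Attains the Bounds}\label{s5}

Let $\Lambda=\{\la_0<\dots<\la_r\}\subset[-1,1]$ contain $\la_\infty$, and consider
\begin{equation}\label{ex}
G=\mat{0&0\\g&0},\qquad g=\prod_{k=0}^r(\la-\la_k),\qquad\Kb=\mat{1&1\\0&1}.
\end{equation}
The plant is stable and has order $r+1$. Here $G^\circ=G$ and $\nu=3$. The path $y_1\to u_1\to y_2\to u_2$ violates QI.

\begin{prop}\label{tight}
For (\ref{ex}), the following hold.
\begin{enumerate}
\item $\cC$ is covered by $2^r$ polynomial families with four free parameters each, and it is not covered by fewer analytic families.
\item $\cC$ is contractible.
\item $\cC$ is the image of a convex set under a map whose closed loop is $C^\infty$ along every segment.
\end{enumerate}
\end{prop}

\begin{proof}
Since $G$ is stable, its stabilizing controllers are $K=R(I-GR)^{-1}$ with $R\in\A^{2\times2}$. The closed loop is affine in $R$, and its distance is equivalent to $\|R-R'\|$. The condition $K_{21}=0$ reads
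\begin{equation}\label{quad}
dR_{21}+gR_{11}R_{22}=0,\qquad d=1-gR_{12}.
\end{equation}

1) There are $2^r$ polynomials $\theta$ of degree at most $r$ with $\theta(\la_0)=1$ and $\theta(\la_k)=\pm1$ for all $k$. For each one, and for $(q_1,q_2,\xi_1,\xi_2)\in\A^4$, put
\begin{equation}\label{cover}
\eta_l=\theta+gq_l,\qquad
R=\mat{\xi_1\eta_2&(1-\eta_1\eta_2)/g\\-g\xi_1\xi_2&\eta_1\xi_2}.
\end{equation}
Because $g$ divides $1-\theta^2$, this matrix is polynomial in the parameters over $\A$. It satisfies (\ref{quad}).

Conversely, let $R$ satisfy (\ref{quad}). Since $d$ and $g$ are coprime, $R_{21}=-gb$ for some $b\in\A$, and $db=R_{11}R_{22}$. A matrix of rank one over a principal ideal domain is a column times a row, so
\[
\mat{d&R_{22}\\R_{11}&b}=\mat{\eta_1\\\xi_1}\mat{\eta_2&\xi_2}
\]
with stable factors. On $\Lambda$ we have $\eta_1\eta_2=1$.

There is a unit of $\A$ that takes the values $|\eta_1(\la_k)|$ on $\Lambda$. To obtain it, interpolate their logarithms by a polynomial, approximate the exponential of that polynomial on $\D$ by a Taylor polynomial, and add a small Lagrange correction. Divide the column by this unit and multiply the row by it. After changing both signs if necessary, $\eta_1$ and $\eta_2$ agree on $\Lambda$ with one of the polynomials $\theta$. Thus $R$ has the form (\ref{cover}). The lower bound is Theorem~\ref{lower}.

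2) Replacing $(R_{11},R_{21},R_{22})$ by $(\tau R_{11},\tau^2R_{21},\tau R_{22})$ preserves (\ref{quad}). As $\tau$ decreases from $1$ to $0$, this deforms $\cC$ onto the linear space in which only $R_{12}$ can be nonzero.

3) Each family (\ref{cover}) meets the family with $\theta=1$. Indeed, its member with all parameters zero is obtained in the latter from $q_1=\xi_1=\xi_2=0$ and $q_2=(\theta^2-1)/g$. We can therefore list all the families, with repetitions, as $\Phi_0,\dots,\Phi_{n-1}$, and choose $a_j,b_j\in\A^4$ with $\Phi_j(b_j)=\Phi_{j+1}(a_{j+1})$. Let $\gamma:[0,1]\to\R^3$ be smooth and equal to $(1,0,0)$ near $0$, to $(0,1,0)$ at $1/2$, and to $(0,0,1)$ near $1$. On the convex set $[0,n]\times\A^4$, define
\[
\Phi(j+t,q)=\Phi_j\big(\gamma_1(t)a_j+\gamma_2(t)q+\gamma_3(t)b_j\big),\qquad t\in[0,1].
\]
This map is onto $\cC$ and is locally constant at the junctions. Its closed loop is therefore smooth along segments.
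\end{proof}

Thus $2^r$ is the exact worst case in Theorem~\ref{lower}, in the sense that no larger lower bound is valid, and that theorem fails for smooth families. For $r=0$, the example has a single polynomial parametrization with $\nu+1$ parameters. So in Theorem~\ref{main} the number $\nu$ in (b) cannot be increased, the interpolation condition in (c) cannot be omitted, and the additional zero is needed for (d).

For a numerical instance, work in discrete time with $g=\la(\la-\frac12)$ and $\theta=1-4\la$. The controller
\[
K=\mat{1/\theta&-16/\theta^2\\0&1/\theta}\qquad\text{gives}\qquad R=\mat{\theta&-16\\-g&\theta},
\]
so it is stabilizing. Take $e_1=(1,1)$ and $\tilde M=I$. Then $d_K=\theta^2$ and $d_KK_{11}K_{22}=1$, so $K$ is resolved. Its entry $K_{11}$ has one pole in $(0,\frac12)$, so $K\in\cU_1$. The zero controller belongs to $\cU_0$. For this second-order plant, no analytic family contains both.

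\section{Conclusions}\label{s6}

The QI hypothesis of \cite{SM} can be weakened by discarding the plant entries that lie on no feedback loop. For polynomial parametrizations with one free parameter per allowed entry, and for analytic parametrizations that respect interpolation, it can be weakened no further for any stabilizable plant. Whenever such a parametrization exists, the input/output decoupled formula applied to the loop part provides one. In the remaining cases, $r+1$ real unstable blocking zeros force at least $2^r$ analytic convex families, and this bound is attained.

\section*{Appendix}

\subsection{Poles along the Sides of a Rectangle}

Let $a$ and $d$ be real-analytic near $\Pi=[t_0,t_1]\times[\mu_0,\mu_1]$. Call a point \emph{regular} if, near it, $a\eta=d\xi$ for some real-analytic functions $\xi,\eta$ that do not both vanish at the point.

\begin{parity}
Suppose that $d$ has no zero on the sides $\la=\mu_0$ and $\la=\mu_1$, and that every point of the sides $t=t_0$ and $t=t_1$ is regular. Then $a(t_0,\cdot)/d(t_0,\cdot)$ and $a(t_1,\cdot)/d(t_1,\cdot)$ have the same number of poles in $(\mu_0,\mu_1)$ modulo $2$, counted with multiplicity.
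\end{parity}

\begin{proof}
Real-analytic germs in two variables form a unique factorization domain. At any point we may therefore write $a/d=\xi/\eta$ with coprime germs. Two coprime germs have no common zero in a punctured neighborhood. Indeed, if neither is a unit, a linear change of coordinates and Weierstrass preparation turn them into distinguished polynomials with nonzero resultant.

It follows that the set $F$ of nonregular points in $\Pi$ is finite. By hypothesis, it lies in the interior. The local formulas $[\xi:\eta]$ agree on the dense set where $d\ne0$, so they define a continuous map $\varphi$ from $\Pi\setminus F$ to the real projective line.

On a punctured neighborhood of each point of $F$, the map $(\xi,\eta)/\sqrt{\xi^2+\eta^2}$ lifts $\varphi$ to the unit circle. Loops around these points generate the fundamental group of $\Pi\setminus F$. Hence $\varphi$ has a continuous lift to the unit circle on all of $\Pi\setminus F$.

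The second coordinate of this lift does not vanish on the sides $\la=\mu_0$ and $\la=\mu_1$, so it has constant sign on each. Along the side $t=t_j$, it changes sign exactly at the poles of odd order of $a(t_j,\cdot)/d(t_j,\cdot)$. Comparing its signs at the four corners proves the claim.
\end{proof}

\subsection{Two Quoted Theorems}

\emph{Wang--Davison} \cite{WD}. Consider a finite-dimensional LTI system with state matrix $A$ and channels $(B_l,C_l)$. Its fixed modes are the eigenvalues common to all matrices $A-\sum_lB_lD_lC_l$ with real constant $D_l$. If all fixed modes are stable, then there are proper finite-dimensional compensators, one per channel, that make the closed-loop state matrix stable.

\emph{Hilbert irreducibility over $\R(\la)$} \cite[Sections 12.1 and 13.2]{FJ}. Let $F(x,T_1,\dots,T_n)$ be irreducible over $\R(\la)$ and of positive degree in $(T_1,\dots,T_n)$. For all $(a,b)$ outside a proper algebraic subset of $\R^2$, the polynomial $F(a+b\la,T_1,\dots,T_n)$ is irreducible over $\R(\la)$. Enlarging the exceptional set ensures that its degree in each $T_i$ is unchanged.

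\end{document}
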